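# One Hard Task Is Enough: Cross-Product Lower Bounds for Bandit Superprocesses

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit superprocess asks an agent to divide its time among independent Markov decision processes (MDPs). An index rule is optimal if every arm has a dominating policy. Otherwise one can solve the cross-product MDP, and Hadfield-Menell and Russell asked whether anything substantially faster exists. We prove that, in the worst case and at high precision, the size of the cross-product cannot be avoided, even if only one arm offers any choice of action.

Fix any finite discounted MDP $Y$ with rational data, nonnegative rewards and no dominating policy. Add $k\ge6$ Markov reward processes, and let $n$ be the input length, so that the cross-product has $O(n^k)$ states. Unconditionally, no deterministic multitape Turing machine finds an optimal action in time $O(n^c)$ with $c<k-4$. Under the Strong Exponential Time Hypothesis, the same bound holds on random-access machines for $\epsilon$-optimal actions with $\epsilon$ given in binary. Value iteration solves that problem in time $O(n^{k+4})$. Both bounds follow from a simulation theorem: in the presence of $Y$, independent arms can reproduce exactly any problem of scheduling Markov chains whose costs depend on their joint state.

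## 1 INTRODUCTION

Most of the tasks that compete for our attention are routine: we decide when to work on them, but not how. If every task is routine, the problem is a multi-armed bandit, and it is solved by computing an index for each task separately [Gittins, 1979]. If tasks contain decisions of their own, the problem is a *bandit superprocess* (BSP) [Nash, 1973].

Whittle [1980] showed that indices survive when each arm has a *dominating policy*, meaning one that is best against every constant outside option. Hadfield-Menell and Russell [2015] describe this as the only known case in which planning is provably cheaper than solving the cross-product of the arms. Their main question is whether the cross-product can be substantially beaten. Their algorithm, Branch-and-Bound Value Iteration (BBVI), targets problems that are nearly indexable, in which few states are sensitive to context. It solves very large instances of this kind.

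We show that there is no corresponding worst-case guarantee. We study the smallest departure from Whittle's condition: one fixed arm $Y$ violates it, and every other arm has a single action per state. For example, $Y$ may be one choice between two deterministic reward sequences.

The paper makes three contributions. First, every such $Y$ is universal. Any problem of scheduling Markov chains with arbitrary joint-state costs and a smaller discount factor embeds exactly in a BSP of this form (Theorem 1). Second, optimal planning with $k$ Markov reward processes needs time $n^{k-4-o(1)}$ on multitape Turing machines, with no complexity assumption. Third, under the Strong Exponential Time Hypothesis (SETH), value iteration on the cross-product has the best possible exponent, up to an additive constant, for $\epsilon$-optimal planning with $\epsilon$ in binary. Theorem 2 states the last two results.

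Thus every fixed arm falls in one of two classes. If it has a dominating policy, planning takes polynomial time with an exponent independent of $k$. If it does not, the exponent is at least $k-4$.

## 2 RELATED WORK

Glazebrook [1982] showed that index policies can fail without Whittle's condition. Brown and Smith [2013] developed the Whittle integral as an upper bound on the value of a BSP. Hadfield-Menell and Russell [2015] interpret it as an average of retirement values. We use that form as a potential function, following the verification argument of Whittle [1980].

Related questions arise in Pandora's box problem with optional inspection, an undiscounted superprocess. Doval [2018] showed that its optimal inspection order need not follow indices and can depend on earlier observations. Fu et al. [2023] proved the problem NP-hard, which is the closest published hardness result that we know. There, every box offers a choice and the number of boxes grows. Chawla et al. [2024] give approximation guarantees for a general class of such problems. These results do not bound the exponent for a fixed number of arms.

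Papadimitriou and Tsitsiklis [1999] proved that restless bandits are PSPACE-hard and that queueing network control is EXPTIME-complete. Littman [1997] proved EXPTIME-completeness for propositional probabilistic planning. In those models the components interact or move while unattended. Neither happens in a BSP.

Adachi et al. [1984] derived unconditional $n^{\Omega(k)}$ bounds for pebble games from alternation [Chandra et al., 1981] and the time hierarchy theorem. We follow their method. To obtain the coefficient one on $k$, we organize the simulation by dyadic time intervals, an idea from Hennie and Stearns [1966] and Pippenger and Fischer [1979].

## 3 TECHNICAL BACKGROUND

### RETIREMENT PROCESSES

All arms are finite, with rational data, nonnegative rewards and a common discount factor $\gamma\in(0,1)$. A Markov reward process (MRP) is an MDP with one action per state.

**Definition 1.** *(Retirement Value [Whittle, 1980]) For an MDP $Y$ and $\rho\ge0$, let*

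$$V(y,\rho)=\max\Big\{\rho,\ \max_a\big(R(y,a)+\gamma\,\mathbb E\,V(y',\rho)\big)\Big\},$$

*where $y'$ is the next state. The index $I(y)$ is the least $\rho$ with $V(y,\rho)=\rho$. The gap of an action is*

$$A(y,a,\rho)=V(y,\rho)-R(y,a)-\gamma\,\mathbb E\,V(y',\rho)\ \ge 0.$$

The function $V(y,\cdot)$ is nondecreasing, 1-Lipschitz and piecewise affine, with finitely many rational breakpoints. The inner maximum is therefore $\gamma$-Lipschitz. It follows that $V(y,\rho)=\rho$ for $\rho\ge I(y)$, and that a positive index is a breakpoint. For $\rho\le I(y)$, some action has gap zero, and

$$(1-\gamma)(I(y)-\rho)\ \le\ V(y,\rho)-\rho\ \le\ I(y)-\rho. \tag{1}$$

**Definition 2.** *(Dominating Policy) An action $a$ is dominating at $y$ if $A(y,a,\cdot)=0$ on $[0,I(y)]$. The MDP has a dominating policy if every state has a dominating action.*

### THE PLANNING PROBLEM

In the BSP $Y+X_1+\dots+X_k$, a *move* selects an arm and an action in it. That arm pays its reward and makes a transition, while the others stay put. The *regret* of a move is the optimal value minus the move's $Q$-value. A move is $\epsilon$-optimal if its regret is at most $\epsilon$.

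We fix $Y$ and $\gamma$. An instance lists the rewards and nonzero transition probabilities of $k$ MRPs, the current state of every arm and, where relevant, $\epsilon$. Numbers are in binary, and $n$ is the total length. If $Y$ has a dominating policy, then the index rule is optimal [Whittle, 1980], and the indices can be computed in polynomial time [Varaiya et al., 1985].

Without a dominating policy, even the order among the MRPs can change.

**Example 1.** *Let $\gamma=1/2$. Let $Y$ be an initial choice between the sequences $124,120,0,0,\dots$ and $124,80,80,\dots$. Let $X_1$ pay $121,0,0,\dots$. Let $X_2$ pay $120$ and then, with equal probability, either $80$ forever or $0$ forever.*

*The indices of $Y,X_1,X_2$ are $248,242,240$. Playing $X_2$ first is worth $234.75$, and every other first move is worth $234.5$. The arm with the lowest index goes first because its outcome tells the agent what to choose in $Y$.*

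### COUPLED BANDITS

We will use this effect to simulate the following much larger class of problems.

**Definition 3.** *(Coupled Bandit) A coupled bandit has Markov kernels $P_1,\dots,P_k$ on finite sets $U_1,\dots,U_k$, a discount factor $\beta$, and costs $c_i:\prod_jU_j\to\mathbb Q$. Playing arm $i$ in state $u$ costs $c_i(u)$ and moves only $u_i$. The optimal costs satisfy*

$$J(u,i)=c_i(u)+\beta P_iJ(u),\qquad J(u)=\min_iJ(u,i).$$

*Each $c_i$ is written as a sum of terms $\prod_j\psi_j(u_j)$. We let $m$ be the total number of terms. The degree $d$ is the largest number of factors in one term that are not identically $1$.*

Every cost function has such a representation with $d\le k$.

## 4 AN EXACT SIMULATION OF COUPLED BANDITS

**Theorem 1.** *Suppose that $Y$ has no dominating policy. Then $Y$ has a state $y^*$ with the following property. For every coupled bandit with rational data and $0<\beta<\gamma$, there are MRPs $X_0,\dots,X_k$ and a number $\kappa>0$ as follows. For $i\ge1$, the states of $X_i$ include $U_i$. Whenever $Y$ is at $y^*$, $X_0$ is at its initial state and $(X_1,\dots,X_k)$ is at $u\in\prod_iU_i$:*

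1. *playing $X_i$, for $i\ge1$, has regret exactly $\kappa\,(J(u,i)-J(u))$;*
2. *every other move has regret at least $\kappa$.*

*For $i\ge1$, the arm $X_i$ has at most $3|U_i|+2^dm+k+2$ states. The number of states of $X_0$ depends only on $Y$.*

In the construction, $Y$ has slightly the highest index, so postponing it is costly. Acting in $Y$ is risky, however, because the right action depends on what the other arms will eventually pay. The agent therefore plays those arms until one emits a signal. After a good signal it acts in $Y$ and bears a residual risk, which we tune to encode $c_i(u)$. After a bad signal, $u$ ceases to matter.

### WHERE DOMINANCE FAILS

For a state $y$ with no dominating action, let $x(y)>0$ be the least $x$ such that some action has gap zero throughout $[x,I(y)]$. Among these states, choose $y^*$ to maximize $I(y)$ and, subject to that, $x(y)$. Put $I=I(y^*)$.

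Let $0=\rho_0<\dots<\rho_r=I$ consist of $0$, $I$ and all breakpoints in $(0,I)$ of the functions $V(y,\cdot)$. On each piece $[\rho_{l-1},\rho_l]$, every gap is affine and nonnegative. A gap that vanishes at an interior point therefore vanishes on the whole piece. Hence $x(y^*)=\rho_b$ for some $1\le b\le r-1$.

Call $a$ *good* at $y$ if $A(y,a,\cdot)=0$ on $[\rho_b,I]$, and put $\sigma(y,a)=A(y,a,\rho_{b-1})$. Our choices give three facts:

- Every state with $I(y)\ge I$ has a good action. If $I(y)>I$, it has a dominating action.
- Every good action at $y^*$ has $\sigma(y^*,a)>0$.
- If $I(y)<I$, then $I(y)\le\rho_{r-1}$.

Define $\sigma^*(y)=0$ when $I(y)<I$, and otherwise

$$\sigma^*(y)=\min_{a\text{ good}}\big(\sigma(y,a)+\gamma\,\mathbb E\,\sigma^*(y')\big). \tag{2}$$

This is a contraction, so it has a unique solution. Let $\mu$ be the smallest positive number among $I-\rho_{r-1}$ and all the gaps $A(y,a,\rho_l)$. Then $\sigma^*(y^*)\ge\mu$. Set

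$$\tau=\frac{(1-\gamma)^2\mu}{8\max_y\sigma^*(y)}\le\frac18 .$$

All these constants depend only on $Y$.

### LOSSES AGAINST THE WHITTLE INTEGRAL

Let $0<\eta\le(1-\gamma)^2\mu/4$ and $g=I-\eta$. Then $g$ lies in the upper half of $[\rho_{r-1},I]$.

Each of our MRPs pays $(1-\gamma)g$ in its transient states. It is almost surely absorbed in a state that pays $(1-\gamma)z$ forever, for some *level* $z\le\rho_{r-1}$.

From a joint state $s$ of the MRPs, run them all to absorption. Let $T$ be the total number of steps, let $Z$ be the largest final level, and let $h(s)=\mathbb E_s\gamma^T$. The Whittle integral is

$$\hat V(y,s)=(1-h(s))\,V(y,g)+\mathbb E_s\big[\gamma^TV(y,Z)\big].$$

Define the *loss* of a move as $\hat V$, minus the move's reward, minus $\gamma$ times the expected next value of $\hat V$. Substitution gives:

| Move | Loss |
|---|---|
| action $a$ in $Y$ | $(1-h)A(y,a,g)+\mathbb E_s[\gamma^TA(y,a,Z)]$ |
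| a transient MRP | $(1-\gamma)(V(y,g)-g)$ |
| an MRP absorbed at level $z$ | $(1-\gamma)(\hat V-z)\ \ge\ (1-\gamma)(1-h)(g-z)$ |

All losses are nonnegative. By telescoping, the value of any policy is $\hat V$ minus its expected discounted loss. Let $\mathcal L(y,s)$ be the minimum expected discounted loss. The regret of a move is then its loss, plus $\gamma$ times the expected next value of $\mathcal L$, minus $\mathcal L(y,s)$.

**Lemma 1.** *We have $\mathcal L\le\eta$ everywhere. Moreover, $\mathcal L(y,s)=0$ if all MRPs are absorbed or if $I(y)<I$.*

*Proof.* Suppose that all MRPs are absorbed. While $I(y)\ge Z$, take actions with $A(y,a,Z)=0$. Otherwise play an arm of level $Z$. Nothing is lost.

Now suppose that some MRP is transient. If $I(y)>I$, take a dominating action, which loses nothing. Otherwise play a transient MRP. By (1), this loses at most $(1-\gamma)\eta$ per step, and it loses nothing if $I(y)<I$. □

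Call a move *barred* if its loss is at least $2\eta$. By Lemma 1, a barred move has regret at least $\eta$. While some MRP is transient we have $h\le\gamma$, so playing an absorbed MRP loses at least $(1-\gamma)^2\mu/2$ and is barred.

### BUILDING THE ARMS

Put $p=1-\beta/\gamma$ and $\theta=\gamma p/(1-\beta)$. For $i\ge1$, the arm $X_i$ has *running* states $v\in U_i$ and *waiting* states $(v,+)$ and $(v,-)$. From $v$ it moves as follows, for a parameter $q$ chosen below:

- according to $P_i$, with probability $1-p$;
- to $(v,+)$, with probability $p(1-q)$;
- to $(v,-)$, with probability $pq$.

The expected discount over the running stage is $\theta$. The sign is independent of when and where that stage ends.

Let $f$ be a function of the waiting states $\omega=(\omega_1,\dots,\omega_k)$. For a state $s$ in which each arm is running or waiting, define

$$F(s)=\mathbb E_s\big[\gamma^{T'}f(\omega)\big],$$

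where $T'$ counts the remaining running steps and $\omega$ lists the waiting states reached. Write $u^{i,\pm}$ for the state obtained from $u$ by replacing $u_i$ with $(u_i,\pm)$.

**Lemma 2.** *There are $q\in(0,(1-\gamma)/4]$, $\delta\in(0,\tau]$ and a function*

$$f(\omega)=\sum_{\ell=1}^La_\ell\prod_{i=1}^k\varphi_{i\ell}(\omega_i),\qquad L\le2^dm+k+2,$$

*with $a_\ell>0$, $q^2\le\varphi_{i\ell}\le1$, $a_1=\delta$ and $\varphi_{i1}\equiv1$, such that:*

1. *$F(s)\ge1$ if all arms are running or some arm has sign $-$;*
2. *$F(u^{i,+})=F_++\delta\theta^{k-1}c_i(u)\le\tau$, where $F_+$ does not depend on $u$ or $i$.*

*Proof.* Take $q=\min\{(1-\gamma)/4,\ \theta\tau/(4k)\}$. Let $\chi$ equal $q^2$ on states with sign $+$ and $1$ on states with sign $-$. Its mean $\bar\chi$ lies in $[q,2q]$. Put

$$f_0(\omega)=\theta^{-k}\Big(\prod_i\frac{\chi(\omega_i)}{\bar\chi}+\sum_i\chi(\omega_i)\Big).$$

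When $j$ arms are waiting, the contribution of $f_0$ to $F$ is $\theta^{-j}$ times the bracket, with $\bar\chi$ in place of $\chi$ for the running arms. This is at least $1$ in both cases of item 1. At $u^{i,+}$ it is a constant no larger than $2kq/\theta\le\tau/2$.

Next we encode the costs. For a function $\psi$ on $U_j$, let $\tilde\psi=(\psi-\beta P_j\psi)/(1-\beta)$. Let $H(v)$ be the expected discounted value of $\tilde\psi$ at the place where arm $j$, started at $v$, stops running. Then $H=\beta P_jH+\gamma p\tilde\psi$, whose unique solution is $H=\theta\psi$. Note that $\tilde1=1$.

Let $\zeta(+)=1$ and $\zeta(-)=-(1-q)/q$, so that $\zeta$ has mean zero. Write $\omega_j=(v_j,e_j)$. For each $i$ and each term $\prod_j\psi_j$ of $c_i$, form

$$\zeta(e_i)\,\psi_i(v_i)\prod_{j\ne i}\tilde\psi_j(v_j).$$

Let $f_1$ be the sum of these $m$ products. At $u^{i,+}$, the products that come from $c_j$ with $j\neq i$ contribute zero, because $\zeta(e_j)$ averages out. Those that come from $c_i$ contribute $\theta^{k-1}c_i(u)$.

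It remains to make all factors positive. Write each product in $f_1$ as $a\prod_{j\in\Lambda}\phi_j$, with $a>0$, $|\phi_j|\le1/2$ and $1\le|\Lambda|\le d+1$. Then

$$1+\prod_{j\in\Lambda}\phi_j=2^{1-|\Lambda|}\sum_{\substack{o\in\{\pm1\}^\Lambda\\ \prod_j o_j=1}}\ \prod_{j\in\Lambda}(1+o_j\phi_j).$$

Let $C$ be the sum of the coefficients $a$. Then $C+f_1$ is a positive combination of at most $2^dm$ products, whose factors can be rescaled into $[1/3,1]$. Also $0\le C+f_1\le2C$. The lemma holds with

$$\delta=\frac{\tau}{2+4C},\qquad f=\delta+f_0+\delta\,(C+f_1).\qquad\square$$

We now express $f$ as the expectation of a minimum. Put $t_0=0$ and

$$t_\ell=\alpha\sum_{l\le\ell}a_l\,q^{-2k(l-1)},$$

where $\alpha>0$ is the largest number such that $t_L\le1/2$ and $\alpha\le\theta^k(1-\gamma)^2/2$. Given $\omega$, let $\xi_1,\dots,\xi_k\in\{t_1,\dots,t_L\}$ be independent, with

$$\Pr(\xi_i\ge t_\ell\mid\omega_i)=q^{2(\ell-1)}\varphi_{i\ell}(\omega_i).$$

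These numbers start at $1$ and are nonincreasing in $\ell$, so they define a distribution. Summing tail probabilities gives

$$\mathbb E\big[\min_i\xi_i\mid\omega\big]=\sum_\ell(t_\ell-t_{\ell-1})\,q^{2k(\ell-1)}\prod_i\varphi_{i\ell}(\omega_i)=\alpha f(\omega). \tag{3}$$

When a waiting arm is played, it is absorbed with probability $p_0$ and otherwise stays where it is. Choose $p_0$ so that the expected discount over the waiting stage is

$$\nu=\frac{\gamma p_0}{1-\gamma+\gamma p_0}=\delta\theta^k .$$

For $i\ge1$, the arm $X_i$ is absorbed at level $\rho_b-(\rho_b-\rho_{b-1})\xi_i$. The arm $X_0$ starts in a single waiting state, and its level is uniform on the $N_0=r-b+1$ values $\rho_{b-1},\dots,\rho_{r-1}$. Finally, set

$$\lambda=\nu^{k+1}\alpha/N_0,\qquad\eta=\mu\lambda/2 .$$

Then $\eta\le(1-\gamma)^2\mu/4$, as required. For every $y$ we also have

$$\sigma^*(y)\,\lambda\tau\le(1-\gamma)^2\eta/4. \tag{4}$$

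### PROOF OF THE SIMULATION

*Proof of Theorem 1.* The level of $X_0$ is independent of $T$ and determines a *cell* that contains $Z$. If the level is $\rho_l$ with $l\ge b$, the cell is $\{\rho_l\}$. If the level is $\rho_{b-1}$, the cell is $(\rho_{b-1},\rho_b)$. In that case, with $\xi=\min_i\xi_i\in[t_1,1/2]$,

$$A(y,a,Z)=(1-\xi)A(y,a,\rho_b)+\xi A(y,a,\rho_{b-1}). \tag{5}$$

*Step 1: acting in $Y$ before any absorption.* Here $h\ge\nu^{k+1}\theta^k$. An action that is not good has gap at least $\mu$ at some $\rho_l$ with $b\le l\le r$. If $l<r$, its loss is at least $\mu h/N_0\ge2\eta$. If $l=r$, its gap at $g$ is at least $\mu/2$, so its loss is at least $(1-\gamma)\mu/2\ge2\eta$. In both cases it is barred.

By (3) and (5), a good action loses exactly $\sigma(y,a)\lambda F(s)$. In particular, all actions at $y^*$ are barred when $F(s)\ge1$.

*Step 2: a first signal $+$.* Let $s=u^{i,+}$. Follow the minimizing actions in (2) while $I(y)\ge I$, and then apply Lemma 1. By (4) and Lemma 2, this gives

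$$\mathcal L(y,s)\le\sigma^*(y)\lambda F(s)\le(1-\gamma)^2\eta/4\quad\text{for all }y.$$

When $I(y)\ge I$, playing an MRP loses at least $(1-\gamma)^2\eta$, by (1). So only good actions can be optimal there. Hence $\mathcal L(\cdot,s)/(\lambda F(s))$ solves (2), and

$$\mathcal L(y^*,u^{i,+})=\sigma^*(y^*)\,\lambda\,\big(F_++\delta\theta^{k-1}c_i(u)\big). \tag{6}$$

*Step 3: a first signal $-$.* We claim that $\mathcal L(y^*,u^{i,-})$ is a constant $\mathcal L_-$, independent of $u$ and $i$.

Let $\mathcal K$ be the set of states in which either some MRP is absorbed, or $y=y^*$ and some MRP has sign $-$. The *phase* of a state records $y$, the state of $X_0$, and whether each other MRP is running, waiting or absorbed. The phase determines $h$ and the cells that are still possible. We delete the following barred moves from $\mathcal K$:

- If no MRP is absorbed, delete all actions in $Y$. They are barred by Step 1 and Lemma 2.
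- If some but not all MRPs are absorbed, delete the moves that play absorbed MRPs. Also delete every action whose gap is not identically zero on some possible cell.

To see that the last actions are barred, note that now $h\ge\nu^k\theta^k$. On the offending cell, $A(y,a,Z)\ge\mu t_1=\mu\alpha\delta$, by (5) and the definition of $\mu$. The loss is therefore at least $\mu\alpha\delta\nu^k\theta^k/N_0=2\eta$.

Treat the states with all MRPs absorbed as terminal, with $\mathcal L=0$. Each remaining action in $Y$ loses $(1-h)A(y,a,g)$. All remaining moves keep the process in $\mathcal K$. Their availability, their losses and their effects on the phase depend only on the phase, symmetrically in $X_1,\dots,X_k$. Deleting suboptimal moves does not change $\mathcal L$. So on $\mathcal K$, $\mathcal L$ is a symmetric function of the phase, which proves the claim.

*Step 4: before any signal.* Write $\mathcal L(u)=\mathcal L(y^*,u)$ and $w=V(y^*,g)-g\ge(1-\gamma)\eta$. Playing $X_i$ with $i\ge1$, and then continuing optimally, loses

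$$\mathcal L(u,i)=(1-\gamma)w+\beta P_i\mathcal L(u)+\theta(1-\beta)\big[(1-q)\mathcal L(y^*,u^{i,+})+q\mathcal L_-\big]. \tag{7}$$

The bracket is at most $(1-\gamma)^2\eta/4+q\eta\le w/2$. Since $1-\gamma=(1-\theta)(1-\beta)$, it follows that $\max_u\mathcal L(u)\le(1-\theta/2)w$.

Actions in $Y$ have regret at least $\eta$, by Step 1. Since $\nu\le\theta/4$, playing $X_0$ has regret at least

$$(1-\gamma)w+\gamma(1-p_0)\mathcal L(u)-\mathcal L(u)=(1-\gamma)\Big(w-\frac{\mathcal L(u)}{1-\nu}\Big)\ge\frac{\theta(1-\gamma)^2\eta}{4}.$$

Therefore $\mathcal L(u)=\min_{i\ge1}\mathcal L(u,i)$. By (6), equation (7) has the form

$$\mathcal L(u,i)=C_0+\kappa\,c_i(u)+\beta P_i\mathcal L(u),\qquad\kappa=(1-\beta)(1-q)\,\theta^k\delta\lambda\,\sigma^*(y^*)>0,$$

for a constant $C_0$. Uniqueness of solutions to Bellman's equation gives $\mathcal L=C_0/(1-\beta)+\kappa J$, which proves item 1. By (4), $\kappa\le\theta(1-\gamma)^2\eta/4$, which proves item 2. The state counts follow from Lemma 2. □

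The construction is economical. Suppose that $\beta$ and $d$ are fixed, that the cost factors take values in $\{0,1\}$, and that the entries of each $P_i$ lie in $\{0,\frac12,1\}$. Then each state of $X_i$ has $O(k+m)$ successors. Every reward and probability, and also $\kappa$, has $\mathrm{poly}(k,m)$ bits. The transitions from $v$ and $(v,\pm)$ can be computed in time $\mathrm{poly}(k,m)$ from the values of the factors at $v$ and at its successors.

Theorem 1 also extends Example 1 to every scheduling rule.

**Corollary 1.** *Suppose that $Y$ has no dominating policy. Take any rational kernels $P_i$ and any map $\pi:\prod_iU_i\to\{1,\dots,k\}$. The arms can be built so that $X_{\pi(u)}$ is the unique optimal move at every state $u$ considered in Theorem 1, although the indices of $X_1,\dots,X_k$ there are strictly increasing in $i$.*

*Proof.* Apply Theorem 1 with $c_i(u)=\mathbf 1[i\ne\pi(u)]$. Every move other than $X_{\pi(u)}$ has regret at least $\kappa$. Now raise the transient rewards of $X_i$ by $i\kappa(1-\gamma)/(2k)$. Each $Q$-value rises by between $0$ and $\kappa/2$, so the optimal move is unchanged. Rewards in $X_i$ never increase along a path, so its index is its current reward divided by $1-\gamma$. □

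## 5 LOWER BOUNDS FOR PLANNING

We use the following consequence of SETH [Impagliazzo and Paturi, 2001]: for no $c<1$ can satisfiability of a CNF formula $\Phi$ with $N$ variables be decided in time $2^{cN}\mathrm{poly}(|\Phi|)$.

**Theorem 2.** *Fix an MDP $Y$ with no dominating policy, and consider BSPs that consist of $Y$ and $k$ MRPs.*

1. *For every $k\ge6$ and $c<k-4$, no deterministic multitape Turing machine finds an optimal move in time $O(n^c)$.*
2. *Under SETH, for the same $k$ and $c$, no deterministic random-access algorithm finds an $\epsilon$-optimal move in time $O(n^c)$. Value iteration finds one in time $O(n^{k+4})$.*
3. *If $k$ is part of the input, finding an optimal move is EXPTIME-hard, and it can be done in exponential time.*

By Theorem 1, it suffices to build hard coupled bandits. To keep the exponent sharp, almost every bit of the joint state must be used.

### RUNNING A PROGRAM ON CYCLIC ARMS

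**Definition 4.** *(Game Machine) A game machine has $S$ binary cells, initially zero, and an explicit finite set $\Gamma$ of controls. Each control names a scanned cell. In each step, a fair coin is tossed and then the player chooses a bit. These two bits, the control and the scanned bit determine the next control and the new content of the scanned cell. Some controls are rejecting, and two controls $q_0,q_1$ are starts. A start is winning if the player can avoid rejection forever, whatever the coins.*

**Lemma 3.** *Fix $\beta\in(0,1)$, and let a game machine have $S=KB$ cells. There is a coupled bandit with $K+3$ arms, a state $u$ and two distinct arms $i_0,i_1$ such that:*

1. *$J(u,i_a)=0$ if $q_a$ is winning, and $J(u,i_a)>0$ otherwise. Every other arm has $J(u,i)\ge1$.*
2. *If every strategy from $q_a$ is rejected within $T\geq1$ steps for some coins, then $J(u,i_a)\ge2^{-O(TK|\Gamma|2^B)}$.*
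3. *Each arm has $O(K+|\Gamma|2^B)$ states and transition probabilities in $\{0,\frac12,1\}$. The costs have degree at most $3$ and $O(|\Gamma|+KB)$ terms, with $\{0,1\}$-valued factors. Successors and factor values are computable in time $\mathrm{poly}(K,B,|\Gamma|)$.*

*Proof.* We use $K+2$ *registers*. Each is a deterministic cycle through its possible values.

- The registers $\mathsf{Blk}_1,\dots,\mathsf{Blk}_K$ hold the cells, in blocks of $B$.
- The register $\mathsf{Ctl}$ holds a control.
- The register $\mathsf{Buf}$ holds a control, a block and one bit.

The last arm is a program counter, $\mathsf{PC}$. We specify conditions for a play to be legal, and its cost is the number of conditions that it violates. Plays not permitted below are illegal.

The only instruction is "write a register, subject to a test". It occupies two consecutive states of $\mathsf{PC}$. In the first, the register may be played unless it holds its first value, and $\mathsf{PC}$ may be played when it does. In the second, the register may be played unless it holds its last value, and $\mathsf{PC}$ may be played when the test holds. Legal play thus resets the register and then advances it to any value that passes the test. This takes at most twice as many plays as the register has values, so legal play cannot stall.

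One round of the program performs these writes:

1. Write $\mathsf{Buf}$. Test that its control equals $\mathsf{Ctl}$ and is not rejecting, and that its block equals the block containing the scanned cell. Its last bit is unconstrained and is the player's choice.
2. Write $\mathsf{Ctl}$. Test that it is the next control, as determined by $\mathsf{Buf}$ and the coin.
3. For $j=1,\dots,K$, write $\mathsf{Blk}_j$ if the control in $\mathsf{Buf}$ scans a cell of block $j$. Test that it is the updated block. For the other values of $j$, only $\mathsf{PC}$ may be played.

The program counter contains one copy of the round for each outcome of the coin. After a round, it enters either copy with probability $1/2$.

Initially $\mathsf{PC}$ is in a separate start state, the blocks are zero, and $\mathsf{Ctl}=q_0$, whose successor on the cycle is $q_1$. In the start state, $\mathsf{Ctl}$ may be played if it equals $q_0$. Playing $\mathsf{PC}$ is always legal there and begins the first round. Let $i_0=\mathsf{PC}$ and $i_1=\mathsf{Ctl}$.

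A winning strategy from $q_a$ gives a policy that begins with $i_a$ and always plays legally. Conversely, a deterministic policy that begins with $i_a$ carries out a strategy from $q_a$ for as long as it plays legally. If $T$ coins lead that strategy to rejection, then with probability at least $2^{-T}$ the policy makes an illegal play within $O(TK|\Gamma|2^B)$ plays. This proves items 1 and 2.

For item 3, test equality of controls value by value, and test equality of blocks bit by bit. Each violation is then a conjunction of a predicate of $\mathsf{PC}$, a predicate of $\mathsf{Buf}$ and a predicate of at most one more register. There are $O(|\Gamma|+KB)$ such conjunctions. □

### CHECKING A LONG COMPUTATION WITH FEW CELLS

The usual game on a computation tableau stores a time and a tape position. That would lose a factor of two in the exponent. We instead store an offset from the head, and we allow the offset to be long only when the time ends in many zero bits.

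**Lemma 4.** *Fix a deterministic multitape Turing machine $M$. Suppose that on input $x$ it halts with an output bit in fewer than $2^S$ steps. In time $\mathrm{poly}(S,|x|)$ one can construct a game machine with $S$ cells in which $q_a$ is winning exactly when the output is $a$.*

*Proof.* Assume that the tapes are two-way infinite, that there is one halting state per output, and that a halted machine stays put. For $0<t<2^S$, let $v(t)$ be the number of trailing zero bits of $t$. Let $v(0)=S$. We use three kinds of queries, each with an answer of constant length:

- $\mathrm{State}(t)$ is the state of $M$ at time $t$.
- $\mathrm{Sym}_i(t,z)$ is the symbol at offset $z$ from head $i$ at time $t$. We require $|z|\le3\cdot2^{v(t)}$.
- $\mathrm{Bit}_i(t,j,e)$, for $t>0$ and $j\le v(t)$, is bit $e$ of $D_i(t,j)$. Here $D_i(t,j)\in[0,2^{j+1}]$ is $2^j$ plus the displacement of head $i$ from time $t-2^j$ to time $t$.

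Queries with $t=0$ are answered from $x$. For $t>0$ we use three rules.

(a) The transition into time $t$ is determined by $\mathrm{State}(t-1)$ and the symbols $\mathrm{Sym}_i(t-1,0)$. This answers $\mathrm{State}(t)$ and $\mathrm{Bit}_i(t,0,e)$. With at most one more query $\mathrm{Sym}_i(t-1,z')$, where $|z'|\le2$, it also answers $\mathrm{Sym}_i(t,z)$ for $|z|\le1$.

(b) For $j\ge1$, we have $D_i(t,j)=D_i(t,j-1)+D_i(t-2^{j-1},j-1)$. Query the bits of the two summands one at a time, and add them into an accumulator.

(c) For $|z|\ge2$, let $j\le v(t)$ be largest with $2^j<|z|$. The head was not on the queried cell during the last $2^j$ steps. Hence

$$\mathrm{Sym}_i(t,z)=\mathrm{Sym}_i(t-2^j,z'),\qquad z'=z-2^j+D_i(t,j).$$

Compute $z'$ in place, querying one bit of $D_i(t,j)$ at a time. The new query is in range. Indeed, if $j<v(t)$, then $|z|\le2^{j+1}$, so $|z'|\le3\cdot2^j$, while $v(t-2^j)=j$. If $j=v(t)$, then $|z'|\le4\cdot2^j$, while $v(t-2^j)\ge j+1$.

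The game maintains a query and a claimed answer, and it evaluates the appropriate rule. Whenever the rule needs a subquery, the player announces the answer. A coin then decides whether to continue with that answer or to abandon the current claim and check the announcement instead. If an evaluation finishes, the machine rejects when the result differs from the claim, and otherwise idles forever.

From a true claim, a truthful player is never rejected. From a false claim, either all announcements are true and the coins can force rejection, or the coins can switch to the first false announcement. Such switches cannot continue forever. Each subquery lowers $t$, or keeps $t$ and either passes from Sym to Bit or lowers $j$. Let $q_a$ begin with the claim that $\mathrm{State}(2^S-1)$ is the halting state for output $a$.

It remains to count cells. An evaluation stores the leading $S-v(t)$ bits of $t$ and one integer of absolute value at most $4\cdot2^{v(t)}$. It also needs a sign and a constant number of counters with polynomial range, including $v(t)$. These go in the control.

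Use an array of $S+3$ cells. Write $t$ from the left, most significant bit first. Write the absolute value of the integer from the right, least significant bit first. The two do not overlap. All operations are scans, erasures, and additions or subtractions of powers of two, which work in place. Before $t$ changes, the integer has either been erased or already satisfies the bound for the new time. Finally, keep three of the cells in the control. □

### PROOF OF THE LOWER BOUNDS

*Proof of Theorem 2.* Take $\beta=\gamma/2$, and consider a game machine with $KB$ cells and exactly one winning start, $q_a$. Lemma 3 and Theorem 1 turn it into a BSP that consists of $Y$ and $K+4$ MRPs, in which the unique optimal move is $X_{i_a}$. By the size bounds stated after the proof of Theorem 1, both the length of this BSP and the time to write it down are $2^B\mathrm{poly}(K,B,|\Gamma|)$.

*Item 1.* Put $K=k-4$ and choose $c'$ with $\max\{c,1\}<c'<K$. The time hierarchy theorem [Hennie and Stearns, 1966] gives a language that a multitape machine decides in fewer than $2^{KN}$ steps on all sufficiently long inputs of length $N$, but that no multitape machine decides in time $O(2^{c'N})$.

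Apply Lemma 4 with $S=KN$, and take $B=N$. The resulting instance has length $2^N\mathrm{poly}(N)$. An $O(n^c)$ planner would therefore decide the language in time $O(2^{c'N})$, a contradiction.

*Item 2.* Given a CNF formula $\Phi$ with $N$ variables, put $K=k-4$ and $B=\lceil N/K\rceil$. From $q_1$, the player writes an assignment, and the machine rejects unless it satisfies $\Phi$. From $q_0$, the coins write an assignment, and the machine rejects if it satisfies $\Phi$. Exactly one start is winning. Both $|\Gamma|$ and the length $T$ of these checks are polynomial in $|\Phi|$.

By Lemma 3 and Theorem 1, every wrong move has regret at least $\kappa\,2^{-O(TK|\Gamma|2^B)}$. Let $\epsilon$ be half of this bound. The instance, including $\epsilon$, has length $2^B\mathrm{poly}(|\Phi|)$. An $O(n^c)$ planner would decide satisfiability in time $2^{\max\{c,1\}N/K}\mathrm{poly}(|\Phi|)$, contrary to SETH.

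For the upper bound, rewards are at most $2^{O(n)}$ and $\epsilon\ge2^{-n}$. Since $\gamma$ is fixed, $O(n)$ sweeps of value iteration with $O(n)$-bit numbers give all $Q$-values to within $\epsilon/2$. A sweep handles $O(n^k)$ states, each with $O(n)$ transitions in total. Each arithmetic operation takes time $O(n^2)$.

*Item 3.* For a language in EXPTIME, apply Lemma 4 with polynomial $S$, and take $B=1$ and $K=S$. The reduction runs in polynomial time. Linear programming on the cross-product gives the upper bound. □

## 6 CONCLUSION AND FUTURE WORK

One arm without a dominating policy lets independent Markov reward processes imitate arbitrary coupled costs. As a result, no high-precision planner, including BBVI, has a worst-case guarantee much better than the size of the cross-product, in the senses of Theorem 2. This remains true when the whole superprocess contains a single binary decision. The arm in Example 2 of Hadfield-Menell and Russell [2015] is enough.

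The results have three limits, each of which suggests a question. First, the regrets in our instances are exponentially small or smaller. They do not rule out a fast algorithm at fixed accuracy when few arms violate Whittle's condition, and they are consistent with BBVI's reported performance. Second, the unconditional exponent $k-4$ is proved for multitape Turing machines; for random-access machines we obtain it only under SETH. Third, for exactly optimal moves, the upper bound that we know is $n^{O(k)}$ rather than $n^{k+O(1)}$. Closing that gap may require faster exact algorithms for ordinary MDPs.
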